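\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Optimal Round Complexity of Decentralized Stochastic\\ Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
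\setlength{\parskip}{0.5em}
\maketitle
\allowdisplaybreaks

\begin{abstract}
In decentralized stochastic optimization, $n$ nodes minimize the average of their objectives by drawing noisy gradients and exchanging messages with their neighbors. For strongly convex problems with condition number $\kappa=L/\mu$, gradient variance $\sigma^2$ and spectral gap $1-\beta$, the number of rounds needed to reach accuracy $\epsilon$ has been known only up to logarithmic factors. In this paper, we determine it up to an absolute constant. We propose \emph{Progressive-Gossip Accelerated DSGD} (PG-ADSGD), a primal--dual method that averages over more nodes as it approaches the solution. For $n\sqrt{1-\beta}\ge1$ and initial gap $\Delta$, it needs
\[
\cO\!\left(\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\frac{\kappa}{1-\beta}}\Bigl(\log\frac{\Delta}{\epsilon}+h\min\Bigl\{h,\log\frac{\Delta}{\epsilon}\Bigr\}\Bigr)\right),
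\qquad
h=\log_+\min\Bigl\{n\sqrt{1-\beta},\frac{\sigma^2(1-\beta)}{\sqrt{L\mu}\,\epsilon}\Bigr\},
\]
rounds, plus a one-time cost for data heterogeneity. We prove a matching lower bound, including that cost, for all randomized algorithms. Thus the multiplicative logarithms in earlier upper bounds can be removed, and what replaces them is an additive term of order at most $\sqrt{\kappa/(1-\beta)}\log^2 n$, which cannot be removed.
\end{abstract}

\section{Introduction}

Decentralized stochastic optimization models learning tasks in which the data are spread over a network and no server collects them. Each node samples gradients of its own objective and talks only to its neighbors. The network then has two jobs. It must reconcile different local objectives, and it must pool samples so that $n$ nodes reduce the noise $n$ times faster than one.

We measure the cost in \emph{rounds}. In one round every node draws at most one stochastic gradient and communicates once with its neighbors. For $L$-smooth and $\mu$-strongly convex objectives, the relevant quantities are the condition number $\kappa=L/\mu$, the inverse spectral gap $\chi=1/(1-\beta)$, the gradient variance $\sigma^2$, and $\ell=\log(\Delta/\epsilon)$, where $\Delta$ is the initial gap and $\epsilon$ the target accuracy.

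In the deterministic setting the worst-case cost is of order $\sqrt{\kappa\chi}\,\ell$ \cite{scaman,kovalev}. With noise, at least order $\sigma^2/(\mu n\epsilon)$ rounds are needed even if communication is free \cite{nemirovski}. The usual benchmark is therefore
\begin{equation}\label{eq:benchmark}
\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\kappa\chi}\,\ell .
\end{equation}

Several stochastic methods come within logarithmic factors of \eqref{eq:benchmark} \cite{rogozin,kluger,sunyuan}. The MG-ADSGD method of Sun and Yuan \cite{sunyuan} multiplies the first term by $\ell$. Through its gossip depth, it also multiplies the second term by a factor $\Lambda\gtrsim\log(n\kappa\chi)$ that grows with the heterogeneity of the data. These methods gossip almost to consensus in every iteration, so they pay a logarithm in every iteration. To our knowledge, it was not known whether \eqref{eq:benchmark} can be attained.

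\begin{table}[!ht]
\centering
\caption{Round complexity for strongly convex problems, for $n\ge\sqrt\chi$. The quantities $h$ and $h_\zeta$ are defined in \eqref{eq:h}. Both are at most $\log n$, and $h=0$ if $\sigma=0$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{ll}
\toprule
\textbf{Result} & \textbf{Rounds}\\
\midrule
OPAPC (deterministic) \cite{kovalev} & $\cO\bigl(\sqrt{\kappa\chi}\log\frac1\epsilon\bigr)$\\
Rogozin et al.\ \cite{rogozin}; restarted DDA-SGD \cite{kluger} & $\widetilde\cO\bigl(\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\kappa\chi}\,\ell\bigr)$\\
MG-ADSGD \cite{sunyuan} & $\widetilde\cO\bigl(\frac{\sigma^2}{\mu n\epsilon}\,\ell\bigr)+\cO\bigl(\sqrt{\kappa\chi}\,\ell\,\Lambda\bigr)$\\
Earlier lower bounds \cite{nemirovski,scaman} & $\Omega\bigl(\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\kappa\chi}\,\ell\bigr)$\\
\midrule
\textbf{PG-ADSGD} (Theorem~\ref{thm:upper}) & $\cO\bigl(\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\kappa\chi}\,(\ell+h\min\{h,\ell\})+\sqrt\chi\,h_\zeta\bigr)$\\
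\textbf{Lower bound} (Theorem~\ref{thm:lower}) & $\Omega\bigl(\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\kappa\chi}\,(\ell+h\min\{h,\ell\})+\sqrt\chi\,h_\zeta\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we show that in general it cannot, and we find the correct order; see Table~\ref{tab:comparison}. The new term has a simple explanation. Far from the solution, a few samples give a useful gradient. Each time the error is halved, twice as many samples must be pooled. On the worst networks, doubling the number of nodes in the pool adds about $\sqrt\chi$ rounds to every iteration. Each halving takes about $\sqrt\kappa$ iterations, so $h$ doublings cost $\sqrt{\kappa\chi}\,(1+2+\dots+h)$ rounds.

\paragraph{Contributions.}
\begin{itemize}
\item We propose PG-ADSGD, an accelerated primal--dual method whose batch size and gossip depth grow during the run. The main step of its analysis shows that noise enters only through the trace of the mixing operator, however short the gossip is.
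\item We prove that PG-ADSGD needs at most $\cO\bigl(\sigma^2/(\mu n\epsilon)+\sqrt{\kappa\chi}\,(\ell+\log n\min\{\log n,\ell\})\bigr)$ rounds, with no assumption on heterogeneity. This removes both multiplicative losses in \cite{sunyuan}.
\item We prove a lower bound for arbitrary randomized algorithms that matches the refined upper bound in Table~\ref{tab:comparison} up to an absolute constant. It can exceed \eqref{eq:benchmark} by a factor of order $\log n$.
\end{itemize}

\paragraph{Notation.}
Logarithms are natural unless a base is shown, $\log_+u=\log\max\{1,u\}$, and $u_+=\max\{u,0\}$. The symbols $\cO$, $\Omega$, $\Theta$, $\lesssim$, $\asymp$ hide only absolute constants, while $\widetilde\cO$ also hides logarithms. Matrices in $\mathbb R^{n\times d}$ carry the Frobenius inner product and norm, and $\|X\|_Q^2=\langle X,QX\rangle$.

\section{Related Work}

\textbf{Decentralized optimization.} Gossip-based gradient methods go back at least to \cite{nedic}, and the linear speedup of decentralized SGD was shown in \cite{lian}. Corrected methods such as exact diffusion \cite{exactdiffusion} and NIDS \cite{nids} remove the bias caused by heterogeneous data. Their stochastic versions and stochastic gradient tracking are analyzed in \cite{yuan2023,koloskova}. These rates are not accelerated in $\kappa$.

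\textbf{Accelerated decentralized methods.} Scaman et al.\ \cite{scaman} attained the optimal deterministic rate with dual gradients and Chebyshev gossip. Kovalev, Salim and Richt\'arik \cite{kovalev} attained it with ordinary gradients. For stochastic gradients, the sliding method of \cite{lan} has a sample complexity independent of the graph, but uses order $\epsilon^{-1/2}$ communications. The closest upper bounds are those of Rogozin et al.\ \cite{rogozin}, Kluger, Attia and Koren \cite{kluger}, and Sun and Yuan \cite{sunyuan}. Our iteration is a variant of the APAPC method of \cite{kovalev} with an augmented Lagrangian term, and the noiseless part of our descent lemma follows their argument. Growing batches \cite{friedlander} and growing gossip depths \cite{jakovetic} are also known devices. What we add is the trace bound on the noise, the use of clusters to reduce that trace, and the schedule that makes the result tight.

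\textbf{Lower bounds.} Communication lower bounds split Nesterov's chain function \cite{nesterov} between distant nodes \cite{arjevanishamir,scaman}. Arjevani et al.\ \cite{arjevani} introduced an oracle that reveals the next coordinate of a chain with small probability. Woodworth et al.\ \cite{woodworth} combined it with convex links of bounded slope to study intermittent communication. Random rotations extend such arguments to all algorithms \cite{woodworthsrebro}. Kovalev et al.\ \cite{kkry} used expanders with subdivided edges to show that a logarithmic factor is necessary in deterministic problems whose local smoothness constants far exceed the global one; see \cite{yarmoshik} for time-varying networks. We use all of these ideas. In our setting the local constants are uniform, so the deterministic problem has no such factor. The extra term comes from noise, and we obtain it by counting the space--time paths along which rare discoveries can follow each other.

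\section{Problem Setup}

The nodes $1,\dots,n$ wish to solve
\[
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\]
starting from a common point $x^{(0)}$. Let $x^\star$ be the minimizer and $f^\star=f(x^\star)$. We stack local vectors as the rows of $X\in\mathbb R^{n\times d}$, write $\bar x$ for their average, and write $\nabla F(X)$ for the matrix with rows $\nabla f_i(x_i)^\top$. We also set
\[
\bar P=\tfrac1n\one\one^\top,\qquad \Pi=I-\bar P,\qquad X^\star=\one(x^\star)^\top .
\]

\begin{assumption}[Smoothness and strong convexity]\label{ass:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{ass:g}
A query $x$ at node $i$ returns $g_i(x,\xi)$, where $\xi$ is drawn independently for every query, and
\[
\E\, g_i(x,\xi)=\nabla f_i(x),\qquad \E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
\end{assumption}

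\begin{assumption}[Communication matrix]\label{ass:W}
$W$ is a symmetric doubly stochastic matrix with $\|W-\bar P\|_2\le\beta$, where $\beta\in[1/2,1)$. Distinct nodes $i,j$ are neighbors if $W_{ij}\ne0$.
\end{assumption}

\begin{assumption}[Initial gap and heterogeneity]\label{ass:init}
We have $f(x^{(0)})-f^\star\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$, where $\zeta=\infty$ is allowed.
\end{assumption}

These assumptions cover the setting of \cite{sunyuan}. A smaller $\beta$ can be replaced by $1/2$, which at most doubles $\chi$. Assumption~\ref{ass:init} holds with $\zeta=\infty$ and any $\Delta\ge\frac L2\|x^{(0)}-x^\star\|^2$.

An \emph{algorithm} knows $W$ and the parameters above, and may use a shared random seed. In each round, every node makes at most one query and then sends messages to its neighbors. Its queries, its messages and its final output $\hat x_i$ are measurable functions of the seed and of what it has seen. The outputs form an \emph{$\epsilon$-solution} if
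\begin{equation}\label{eq:solution}
\frac1n\sum_{i=1}^n\E f(\hat x_i)-f^\star\le\epsilon .
\end{equation}
By convexity, the average of the outputs then has expected error at most $\epsilon$, which is the criterion in \cite{sunyuan}. Let $T_\star(\epsilon)$ be the least $T$ such that, for every $d$ and every admissible $W$, some $T$-round algorithm returns an $\epsilon$-solution on all admissible instances. Our lower bound allows messages of any size. Our algorithm sends at most one vector of $\mathbb R^d$ to each neighbor per round.

\section{PG-ADSGD Algorithm}

We first describe the mixing operator and then the optimization method. Throughout,
\[
R=\Bigl\lceil\sqrt{2/(1-\beta)}\Bigr\rceil,\qquad s=\min\{n,R\}\asymp\min\{n,\sqrt\chi\}.
\]

\subsection{Clustered Gossip Average Protocol}

Chebyshev gossip halves the disagreement in $R$ rounds. In a comparable time, any connected network can also average exactly over groups of about $s$ nodes. Lemma~\ref{lem:gossip} gives a partition into clusters of at least $s$ nodes whose averages can all be computed in $6s$ rounds. The partition depends only on the graph and is fixed in advance. Let $P$ be the orthogonal projection that replaces each row by the average over its cluster, and let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$. Algorithm~\ref{alg:cga} applies the matrix
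\begin{equation}\label{eq:M}
M=P\,\frac{I+\mathsf T_R(W/\beta)}{1+\mathsf T_R(1/\beta)}\,P .
\end{equation}
Clustering makes the rank of $M$ at most $n/s$, which reduces the noise that survives mixing.

\begin{algorithm}[ht]
\caption{Clustered Gossip Average: $V\mapsto MV$}
\label{alg:cga}
\begin{algorithmic}[1]
\State $A^{(0)}\gets PV$; if $s=n$, \Return $A^{(0)}$
\State $A^{(1)}\gets WA^{(0)}/\beta$
\For{$r=1,\dots,R-1$}
\State $A^{(r+1)}\gets 2WA^{(r)}/\beta-A^{(r-1)}$
\EndFor
\State \Return $P\bigl(A^{(0)}+A^{(R)}\bigr)/\bigl(1+\mathsf T_R(1/\beta)\bigr)$
\end{algorithmic}
\end{algorithm}

\subsection{Progressive-Gossip Accelerated DSGD (PG-ADSGD)}

\begin{algorithm}[ht]
\caption{Progressive-Gossip Accelerated DSGD (PG-ADSGD)}
\label{alg:main}
\begin{algorithmic}[1]
\Require Stepsize $\gamma$, momentum $\theta$, batch sizes $B_k$, gossip depths $r_k$, initial mixing matrix $M_{\rm in}$
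\State $X^{(0)}=Z^{(0)}\gets\one(x^{(0)})^\top$
\State Row $i$ of $G^{\rm in}$ $\gets$ average of $B_0$ stochastic gradients of $f_i$ at $x^{(0)}$
\State $U^{(0)}\gets-(I-M_{\rm in})G^{\rm in}$
\For{$k=0,\dots,K-1$}
\State $Y^{(k)}\gets(1-\theta)X^{(k)}+\theta Z^{(k)}$
\State Row $i$ of $G^{(k)}$ $\gets$ average of $B_k$ fresh stochastic gradients of $f_i$ at $y_i^{(k)}$
\State $V^{(k)}\gets(1-\theta)Z^{(k)}+\theta Y^{(k)}-\gamma\bigl(G^{(k)}+L(I-M)Y^{(k)}+U^{(k)}\bigr)$
\State $Z^{(k+1)}\gets M^{r_k}V^{(k)}$
\State $U^{(k+1)}\gets U^{(k)}+\bigl(V^{(k)}-Z^{(k+1)}\bigr)/\gamma$
\State $X^{(k+1)}\gets(1-\theta)X^{(k)}+\theta Z^{(k+1)}$
\EndFor
\State Node $i$ outputs $x_i^{(K)}$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the sequences $X,Y,Z$ carry out Nesterov acceleration. The dual variable $U$ learns $-\nabla F(X^\star)$ and so cancels the heterogeneity. The term $L(I-M)Y$ penalizes disagreement, which lets us pass to function values without losing a factor $\kappa$. The method is stable already for $r_k=1$. Deeper gossip serves only to average noise, and is used only when the current accuracy calls for it.

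Given an integer $b\ge1$, the minimum batch size, we set
\begin{equation}\label{eq:params}
\theta=\frac1{4\sqrt\kappa},\quad
\gamma=\frac1{2\sqrt{L\mu}},\quad
\rho=(1+\theta)^{-1/4},\quad
K=\Bigl\lceil\frac{\log(24\Delta/\epsilon)}{\log(1+\theta)}\Bigr\rceil,\quad
N=\frac{24\sigma^2}{\sqrt{L\mu}\,\epsilon},
\end{equation}
\begin{equation}\label{eq:schedule}
B_k=\max\Bigl\{b,\Bigl\lceil\rho^{K-1-k}\frac Nn\Bigr\rceil\Bigr\},\qquad
r_k=1+\Bigl\lceil\log_2\max\Bigl\{1,\rho^{K-1-k}\,\frac{\min\{n,N/b\}}{s}\Bigr\}\Bigr\rceil,
\end{equation}
\begin{equation}\label{eq:Min}
M_{\rm in}=
\begin{cases}
M^{r}\ \text{ with } r=\bigl\lceil\log_4\max\{1,\zeta^2/(L\Delta)\}\bigr\rceil,&\text{if }\zeta^2/(L\Delta)\le n/s,\\
\bar P,&\text{otherwise.}
\end{cases}
\end{equation}
Iteration $k$ uses $B_k$ queries per node and $1+r_k$ calls to Algorithm~\ref{alg:cga}.

\section{Convergence Analysis}

This section states the upper bound and the matching lower bound. Both are proved in the appendix. Define
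\begin{equation}\label{eq:h}
\ell=\log\frac\Delta\epsilon,\qquad
h(b)=\log_+\min\Bigl\{\frac ns,\frac{\sigma^2}{bs\sqrt{L\mu}\,\epsilon}\Bigr\},\qquad
h=h(s),\qquad
h_\zeta=\log_+\min\Bigl\{\frac ns,\frac{\zeta^2}{L\Delta}\Bigr\},
\end{equation}
and
\begin{equation}\label{eq:rate}
\mathcal T(\epsilon)=\frac{\sigma^2}{\mu n\epsilon}+s\sqrt\kappa\,\bigl(\ell+h\min\{h,\ell\}\bigr)+s\,h_\zeta .
\end{equation}

\begin{theorem}[Convergence complexity]\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:init} hold, let $0<\epsilon\le\Delta/e$, and let $b\ge1$ be an integer. With the parameters \eqref{eq:params}--\eqref{eq:Min}, Algorithm~\ref{alg:main} returns an $\epsilon$-solution using
\begin{align*}
&\cO\Bigl(\frac{\sigma^2}{\mu n\epsilon}+b\sqrt\kappa\,\ell\Bigr)&&\text{stochastic gradients per node, and}\\
&\cO\Bigl(s\sqrt\kappa\,\bigl(\ell+h(b)\min\{h(b),\ell\}\bigr)+s\,h_\zeta\Bigr)&&\text{communication steps.}
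\end{align*}
In particular, the choice $b=s$ gives $T_\star(\epsilon)=\cO(\mathcal T(\epsilon))$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $\beta\in[1/2,1)$, $\kappa\ge2$, $\sigma\ge0$, $\zeta^2\in[2L\Delta,\infty]$ and $0<\epsilon\le c\Delta$. Then there are a dimension $d$ and a matrix $W$ satisfying Assumption~\ref{ass:W} such that every algorithm that returns an $\epsilon$-solution on all instances satisfying Assumptions~\ref{ass:f}, \ref{ass:g} and \ref{ass:init} uses at least $c\,\mathcal T(\epsilon)$ rounds. Hence
\[
T_\star(\epsilon)=\Theta\bigl(\mathcal T(\epsilon)\bigr).
\]
If $\log n\le c\sqrt\kappa\,(\ell+h\min\{h,\ell\})$, the lower bound remains valid when the algorithm only has to produce one point $\hat x$ with $\E f(\hat x)-f^\star\le\epsilon$, computed at no cost from the final information of all nodes.
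\end{theorem}

\begin{remark}[Comparison with MG-ADSGD]
Since $h,h_\zeta\le\log n$, Theorem~\ref{thm:upper} gives, for arbitrary heterogeneity,
\begin{equation}\label{eq:simple}
T_\star(\epsilon)=\cO\Bigl(\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\frac{\kappa}{1-\beta}}\,\bigl(\ell+\log n\cdot\min\{\log n,\ell\}\bigr)\Bigr).
\end{equation}
Take $\Delta=eL\|x^{(0)}-x^\star\|^2$ to compare with \cite[Theorem~5.1]{sunyuan}. The first term no longer carries the factor $\ell$. In the second, the product $\ell\Lambda$ with $\Lambda\gtrsim\log(n\kappa\chi)$ is replaced by a quantity of order at most $\min\{\ell+\log^2n,\ \ell\log(2n)\}$. A final exact average, whose cost fits in \eqref{eq:simple} by Lemma~\ref{lem:gossip}, gives every node the same $\epsilon$-accurate point.
\end{remark}

\begin{remark}[Recovery of the deterministic and centralized rates]
Take $b=1$ and suppose that $\ell\ge\log^2n$. Then PG-ADSGD uses $\cO(\sqrt{\kappa\chi}\,\ell)$ communication steps, as the optimal deterministic methods do. At the same time it uses $\cO(\sigma^2/(\mu n\epsilon)+\sqrt\kappa\,\ell)$ gradients per node, as centralized accelerated mini-batch SGD does. The same holds for every $\ell\ge1$ if $\sigma=0$ and $\zeta^2=\cO(L\Delta)$.
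\end{remark}

\begin{remark}[The benchmark \eqref{eq:benchmark} is not attainable]
Fix $\kappa\ge2$ and $\beta$, and let $\sigma^2=\mu\Delta$, $\zeta^2=2L\Delta$ and $\epsilon=\Delta/n$. As $n\to\infty$, \eqref{eq:benchmark} is of order $\log n$. However, $h=\log n-\cO_{\kappa,\beta}(1)$, so $T_\star(\epsilon)$ is of order $\log^2n$. The last part of Theorem~\ref{thm:lower} applies for large $n$, so the same is true when the error is measured at the network average.
\end{remark}

\begin{remark}[Using gossip only]\label{rem:gossip}
Suppose that nodes may only multiply by $W$, and that $\zeta<\infty$. Take $P=I$ in \eqref{eq:M}, replace $s$ by $1$ in \eqref{eq:schedule}, and always use the first case of \eqref{eq:Min}. The gradient count is unchanged, and the number of communication steps is
\[
\cO\Bigl(\sqrt{\kappa\chi}\,\bigl(\ell+h'\min\{h',\ell\}\bigr)+\sqrt\chi\log_+\frac{\zeta^2}{L\Delta}\Bigr),\qquad
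h'=\log_+\min\Bigl\{n,\frac{\sigma^2}{b\sqrt{L\mu}\,\epsilon}\Bigr\}.
\]
So clusters are needed only for the sharp value of $h$.
\end{remark}

\begin{remark}[Scope of the lower bound]
Theorem~\ref{thm:lower} concerns the worst network with a given spectral gap, in high dimension. As in \cite{woodworth}, its oracle is only required to satisfy the moment conditions of Assumption~\ref{ass:g}. It does not rule out faster methods on special graphs or for smooth sample losses. It counts rounds with one query each, and is not a bound on communication with unlimited local sampling.
\end{remark}

\section{Conclusion}

We determined the worst-case round complexity of decentralized stochastic strongly convex optimization up to an absolute constant. PG-ADSGD attains it by correcting heterogeneity with a dual variable and using deep gossip only to average noise. Neither the statistical term nor the deterministic term needs an extra logarithmic factor. Noise and locality together do create a further additive cost, of order $\sqrt{\kappa\chi}\,h\min\{h,\ell\}$, which no algorithm can avoid.

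\appendix
\section{Appendix}

\subsection{Upper bound}

We use two standard facts \cite[Chapter~2]{nesterov}. If $\varphi$ is $L'$-smooth and $\mu$-strongly convex, then
\begin{equation}\label{eq:bregman}
\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge\max\Bigl\{\frac\mu2\|x-y\|^2,\ \frac1{2L'}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\Bigr\}.
\end{equation}
If $\varphi\ge0$ is $L'$-smooth, then $\|\nabla\varphi\|^2\le2L'\varphi$.

\begin{lemma}[\sc Gossip lemma]\label{lem:gossip}
\leavevmode
\begin{enumerate}
\item[(a)] The vertices of a connected graph with $n\ge s$ vertices can be partitioned into clusters of size in $[s,3s)$ that lie in pairwise edge-disjoint subtrees with fewer than $3s$ vertices. Hence $P$ can be applied in $6s$ rounds, and $M$ in $13s$ rounds.
\item[(b)] $M$ is symmetric, $M\one=\one$, and $0\preceq M-\bar P\preceq\frac12\Pi$. Moreover $\tr(M^r)\le1+2^{-r}n/s$ for $r\ge1$.
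\item[(c)] $\bar P$ can be applied in $\cO(s\log(2n/s))$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is a standard tree partition. Root a spanning tree. While the remaining tree has at least $3s$ vertices, choose a deepest vertex $v$ with at least $s$ proper descendants. Each subtree rooted at a child of $v$ has at most $s$ vertices. Collect such subtrees until their total size lies in $[s,2s)$, declare their union a cluster, and delete it. The cluster together with $v$ spans a subtree, all of whose edges are deleted. The tree left at the end has size in $[s,3s)$ and is the last cluster. Summing up and broadcasting down all these subtrees in parallel takes at most $6s$ rounds. The graph of $W$ is connected because $\beta<1$. If $s=n$, there is one cluster and $M=P=\bar P$. Otherwise $R=s$, and $M$ costs at most $6s+s+6s$ rounds.

(b) The polynomial $\mathsf T_R$ is convex on $[1,\infty)$, with $\mathsf T_R(1)=1$ and $\mathsf T_R'(1)=R^2$. So $\mathsf T_R(1/\beta)\ge1+R^2(1-\beta)\ge3$. Since $|\mathsf T_R|\le1$ on $[-1,1]$, the middle factor in \eqref{eq:M} fixes $\one$ and has eigenvalues in $[0,1/2]$ on $\one^\perp$. As $P$ is an orthogonal projection that fixes $\one$, the same holds for $M$. The trace bound follows from $\operatorname{rank}M\le n/s$.

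(c) Let $e_i$ be the standard basis vectors. We have $M^r-\bar P=P(M^r-\bar P)P$ and $\|Pe_i\|^2\le1/s$. Hence $|(M^r)_{ij}-1/n|\le2^{-r}/s$. If $2^r>n/s$, all entries of $M^r$ are positive, so by (a) the diameter is at most $13sr$. Now sum and broadcast along a breadth-first tree.
\end{proof}

Define
\[
\mathcal D_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle,\qquad
\Phi(X)=\sum_{i=1}^n\mathcal D_i(x_i)+\frac L2\|X\|_{I-M}^2 .
\]
The function $\Phi$ is $\mu$-strongly convex and $2L$-smooth, and its minimum is $\Phi(X^\star)=0$. The dual error is $E^{(k)}=U^{(k)}+\nabla F(X^\star)$. It satisfies $\one^\top E^{(k)}=0$ for all $k$, because $\sum_i\nabla f_i(x^\star)=0$ and mixing preserves averages.

Put $r_K=r_{K-1}$, $M_k=M^{r_k}$ and $Q_k=M_k(I-M_k)^\dagger$, where $\dagger$ denotes the pseudoinverse. An eigenvalue $\lambda\in[0,1/2]$ of $M$ on $\one^\perp$ gives the eigenvalue $\lambda^{r_k}/(1-\lambda^{r_k})$ of $Q_k$, and $Q_k\one=0$. Since $r_k\ge1$ is nondecreasing,
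\begin{equation}\label{eq:Q}
0\preceq Q_{k+1}\preceq Q_k\preceq I,\qquad Q_k\preceq2M_k,\qquad Q_k(I-M_k)=\Pi M_k .
\end{equation}
The Lyapunov function is
\[
\Psi_k=\Phi(X^{(k)})+\frac\mu4\|Z^{(k)}-X^\star\|^2+\frac{1+\theta}{16L}\|E^{(k)}\|_{Q_k}^2 .
\]

\begin{lemma}[\sc Descent lemma]\label{lem:descent}
For $0\le k<K$,
\[
\E\Psi_{k+1}\le\frac{\E\Psi_k}{1+\theta}+\frac{5\sigma^2\tr(M_k)}{64LB_k}.
\]
\end{lemma}

\begin{proof}
The algorithm commutes with translations, so assume $x^\star=0$. Condition on the history before iteration $k$, and drop the index $k$ from $X,Y,Z,E,Q$. Let $H=\nabla\Phi(Y)$ and $\Xi=G^{(k)}-\nabla F(Y)$. Then
\[
V^{(k)}=\hat V-\gamma\Xi,\qquad \hat V=(1-\theta)Z+\theta Y-\gamma(H+E).
\]
The noiseless updates are $\hat Z=M_k\hat V$, $\hat E=E+(I-M_k)\hat V/\gamma$ and $\hat X=(1-\theta)X+\theta\hat Z$. By \eqref{eq:Q}, they satisfy
\begin{equation}\label{eq:implicit}
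\gamma(H+\hat E)=(1-\theta)(Z-\hat Z)+\theta(Y-\hat Z),\qquad \Pi\hat Z=\gamma Q(\hat E-E).
\end{equation}
The parameters satisfy $\theta\le\frac14$, $L\theta^2=\frac\mu{16}$, $\frac\theta\gamma=\frac\mu2$, $\theta\gamma=\frac1{8L}$ and $\mu\gamma^2=\frac1{4L}$.

\emph{The noiseless step.} We have $\hat X-Y=\theta(\hat Z-Z)=(1-\theta)(X-Y)-\theta Y+\theta\hat Z$. Smoothness gives
\[
\Phi(\hat X)\le(1-\theta)\bigl[\Phi(Y)+\langle H,X-Y\rangle\bigr]+\theta\bigl[\Phi(Y)-\langle H,Y\rangle\bigr]+\theta\langle H,\hat Z\rangle+\frac\mu{16}\|\hat Z-Z\|^2 .
\]
The first bracket is at most $\Phi(X)$. By \eqref{eq:bregman} at the points $0$ and $Y$, the second is at most $-\frac\mu4\|Y\|^2-\frac1{8L}\|H\|^2$. Let $S=(1-\theta)\|\hat Z-Z\|^2+\theta\|\hat Z-Y\|^2$. Since $1-\theta\ge\frac12$,
\begin{equation}\label{eq:d1}
\Phi(\hat X)\le(1-\theta)\Phi(X)-\frac{\theta\mu}4\|Y\|^2-\frac\theta{8L}\|H\|^2+\theta\langle H,\hat Z\rangle+\frac\mu8S .
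\end{equation}
The first identity in \eqref{eq:implicit} and $2\langle A-B,B\rangle=\|A\|^2-\|B\|^2-\|A-B\|^2$ give
\begin{equation}\label{eq:d2}
\theta\langle H+\hat E,\hat Z\rangle=\frac\mu4\Bigl[(1-\theta)\|Z\|^2+\theta\|Y\|^2-\|\hat Z\|^2-S\Bigr].
\end{equation}
The second identity in \eqref{eq:implicit} and $\Pi\hat E=\hat E$ give
\begin{equation}\label{eq:d3}
\theta\langle\hat E,\hat Z\rangle=\frac1{8L}\langle\hat E,Q(\hat E-E)\rangle\ge\frac1{16L}\bigl(\|\hat E\|_Q^2-\|E\|_Q^2\bigr).
\end{equation}
Combining \eqref{eq:d1}--\eqref{eq:d3},
\[
\Phi(\hat X)+\frac\mu4\|\hat Z\|^2+\frac{\|\hat E\|_Q^2}{16L}+\frac\theta{8L}\|H\|^2+\frac\mu8S
\le(1-\theta)\Bigl(\Phi(X)+\frac\mu4\|Z\|^2\Bigr)+\frac{\|E\|_Q^2}{16L}.
\]
By \eqref{eq:implicit} and convexity, $S\ge\gamma^2\|H+\hat E\|^2$. The Cauchy--Schwarz inequality then yields
\[
\frac\theta{8L}\|H\|^2+\frac\mu8S\ge\frac\theta{8L}\|H\|^2+\frac1{32L}\|H+\hat E\|^2\ge\frac{\|\hat E\|^2}{8L/\theta+32L}\ge\frac\theta{16L}\|\hat E\|_Q^2 .
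\]
Since $1-\theta\le1/(1+\theta)$, we conclude that
\begin{equation}\label{eq:d4}
\Phi(\hat X)+\frac\mu4\|\hat Z\|^2+\frac{1+\theta}{16L}\|\hat E\|_Q^2\le\frac{\Psi_k}{1+\theta}.
\end{equation}

\emph{The noise.} The true iterates are
\[
X^{(k+1)}=\hat X-\theta\gamma M_k\Xi,\qquad Z^{(k+1)}=\hat Z-\gamma M_k\Xi,\qquad E^{(k+1)}=\hat E-(I-M_k)\Xi .
\]
We use $Q_{k+1}\preceq Q$, the smoothness of $\Phi$, and $\E\,\Xi=0$. The conditional mean of $\Psi_{k+1}$ exceeds the left side of \eqref{eq:d4} by at most
\[
\Bigl(\frac1{64L}+\frac1{16L}\Bigr)\E\langle\Xi,M_k^2\Xi\rangle+\frac{1+\theta}{16L}\E\langle\Xi,M_k(I-M_k)\Xi\rangle\le\frac5{64L}\E\langle\Xi,M_k\Xi\rangle .
\]
The rows of $\Xi$ are independent and centered, with second moments at most $\sigma^2/B_k$. The diagonal of $M_k$ is nonnegative. Hence $\E\langle\Xi,M_k\Xi\rangle\le\sigma^2\tr(M_k)/B_k$.
\end{proof}

\begin{lemma}[\sc Consensus lemma]\label{lem:consensus}
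For every $X\in\mathbb R^{n\times d}$, we have $\frac1n\sum_if(x_i)-f^\star\le\frac6n\Phi(X)$.
\end{lemma}

\begin{proof}
Each $\mathcal D_i$ is nonnegative and $L$-smooth. By Young's inequality,
\[
\mathcal D_i(\bar x)\le\mathcal D_i(x_i)+\frac1{2L}\|\nabla\mathcal D_i(x_i)\|^2+L\|\bar x-x_i\|^2\le2\mathcal D_i(x_i)+L\|\bar x-x_i\|^2 .
\]
Also $\sum_i\mathcal D_i(\bar x)=n(f(\bar x)-f^\star)$ and $\sum_if(x_i)\le nf(\bar x)+\frac L2\|\Pi X\|^2$. Therefore
\[
\sum_i\bigl(f(x_i)-f^\star\bigr)\le2\sum_i\mathcal D_i(x_i)+\frac{3L}2\|\Pi X\|^2 .
\]
This is at most $6\Phi(X)$, because $I-M\succeq\frac12\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varsigma_k=\sigma^2\tr(M_k)/(nB_k)$ and $j=K-1-k$. By \eqref{eq:schedule},
\[
B_k\ge\rho^j\max\{b,N/n\},\qquad s2^{r_k}\ge\rho^j\min\{n,N/b\}.
\]
So both $nB_k$ and $s2^{r_k}B_k$ are at least $\rho^{2j}N$. Lemma~\ref{lem:gossip}(b) gives
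\begin{equation}\label{eq:noise}
\varsigma_k\le\frac{\sigma^2}{nB_k}+\frac{\sigma^2}{s2^{r_k}B_k}\le\frac{\sqrt{L\mu}\,\epsilon}{12}\,\rho^{-2j},
\end{equation}
which also holds if $\sigma=0$.

\emph{Initialization.} With $\Xi^{\rm in}=G^{\rm in}-\nabla F(X^{(0)})$,
\[
E^{(0)}=-(I-M_{\rm in})\bigl(\nabla F(X^{(0)})-\nabla F(X^\star)\bigr)+M_{\rm in}\nabla F(X^\star)-(I-M_{\rm in})\Xi^{\rm in}.
\]
By \eqref{eq:bregman}, $\|\nabla F(X^{(0)})-\nabla F(X^\star)\|^2\le2nL\Delta$. By \eqref{eq:Min} and $\bar P\nabla F(X^\star)=0$, we have $\|M_{\rm in}\nabla F(X^\star)\|^2\le nL\Delta$. The matrix $M_{\rm in}$ commutes with $Q_0$ and has spectrum in $[0,1]$, so $(I-M_{\rm in})Q_0(I-M_{\rm in})\preceq2M_0$. Hence $\E\|E^{(0)}\|_{Q_0}^2\le6nL\Delta+2n\varsigma_0$. Moreover $\Phi(X^{(0)})\le n\Delta$ and $\frac\mu4\|Z^{(0)}-X^\star\|^2\le n\Delta/2$. Thus
\[
\frac{\E\Psi_0}n\le2\Delta+\frac{10\,\varsigma_0}{64L}.
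\]

\emph{Accuracy.} We have $1-\rho^2\ge\frac12(1-\rho^4)=\frac{\theta}{2(1+\theta)}\ge\frac1{10\sqrt\kappa}$. Iterating Lemma~\ref{lem:descent} and using \eqref{eq:noise},
\begin{align*}
\frac{\E\Psi_K}n
&\le2\rho^{4K}\Delta+\frac5{64L}\Bigl(2\rho^{4K}\varsigma_0+\sum_{k=0}^{K-1}\rho^{4(K-1-k)}\varsigma_k\Bigr)\\
&\le\frac\epsilon{12}+\frac5{64L}\cdot\frac{\sqrt{L\mu}\,\epsilon}{12}\bigl(2+10\sqrt\kappa\bigr)\le\frac\epsilon{12}+\frac{5\epsilon}{64}\le\frac\epsilon6 .
\end{align*}
Lemma~\ref{lem:consensus} now gives \eqref{eq:solution}.

\emph{Cost.} We have $K=\cO(\sqrt\kappa\,\ell)$ and $1-\rho\ge1/(20\sqrt\kappa)$. The number of queries per node is
\[
B_0+\sum_{k<K}B_k\le2K(b+1)+\frac{2N}{n(1-\rho)}=\cO\Bigl(b\sqrt\kappa\,\ell+\frac{\sigma^2}{\mu n\epsilon}\Bigr).
\]
Since $\min\{n,N/b\}/s\le24e^{h(b)}$, we have $r_k\le7+2\bigl(h(b)-j/(20\sqrt\kappa)\bigr)_+$. Therefore
\[
\sum_{k<K}(1+r_k)\le8K+2h(b)\min\bigl\{K,\,1+20\sqrt\kappa\,h(b)\bigr\}=\cO\Bigl(\sqrt\kappa\,\bigl(\ell+h(b)\min\{h(b),\ell\}\bigr)\Bigr).
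\]
By Lemma~\ref{lem:gossip}, each application of $M$ takes $\cO(s)$ steps and $M_{\rm in}$ takes $\cO(s(1+h_\zeta))$ steps. The number of rounds is at most the number of queries per node plus the number of communication steps.
\end{proof}

For Remark~\ref{rem:gossip}, note that with $P=I$ the matrix $M$ costs $R$ steps and Lemma~\ref{lem:gossip}(b) holds with $1$ in place of $s$. The rest of the proof is unchanged.

\subsection{Lower bound}

We use the following consequence of Friedman's theorem \cite{friedman}. There is an absolute $c_0>0$ such that, for every $m\ge2$, some $3$-regular graph on $2m$ vertices has second smallest Laplacian eigenvalue at least $c_0$. The theorem gives this for large $m$, and any connected $3$-regular graphs serve for the finitely many other values.

\begin{lemma}[\sc Network lemma]\label{lem:graph}
There is an absolute $C_0\ge1$ such that, for all integers $1\le s\le n$, some connected graph $\mathcal G$ with $n$ vertices and degrees at most $3$ has the following properties.
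\begin{enumerate}
\item[(a)] Its Laplacian $\mathcal L$ satisfies $\mathcal L\succeq\Pi/(C_0s^2)$.
\item[(b)] Every ball of radius $t$ has at most $C_0s2^{t/s}$ vertices.
\item[(c)] There are vertex sets $A_0,A_1$ with $|A_0|=|A_1|\ge n/C_0$ and $\max\{1,\dist(A_0,A_1)\}\ge s/C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $n<10s$, take a path, and let $A_0$ and $A_1$ be its first and last $\lceil n/4\rceil$ vertices. Then $\mathcal L\succeq\Pi/n^2$ and $\dist(A_0,A_1)\ge(n-1)/2$, and (b) is trivial.

Otherwise let $m=\lfloor n/(3s+2)\rfloor\ge2$, so that $n\le7.5ms$. Take the $3$-regular graph above and call its $2m$ vertices hubs. Spread the other $n-2m$ vertices as evenly as possible over its $3m$ edges. Each edge $e$ becomes a path with between $s$ and $3s$ interior vertices. This path has at most $4s$ edges and at most $5s$ vertices.

(a) Let $y\in\mathbb R^n$. Let $\mathcal E_e$ be the sum of the squared increments of $y$ along the path $e$, and let $\mathcal E=\sum_e\mathcal E_e=y^\top\mathcal Ly$. Any two vertices $i,i'$ of $e$ satisfy $(y_i-y_{i'})^2\le4s\mathcal E_e$. If $\tilde y$ is the mean of $y$ over the hubs, it follows that $\sum_{\text{hubs }i}(y_i-\tilde y)^2\le4s\mathcal E/c_0$. Choose an endpoint $i(e)$ of each path. Then
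\[
\|\Pi y\|^2\le\sum_i(y_i-\tilde y)^2\le\sum_e5s\bigl(8s\mathcal E_e+2(y_{i(e)}-\tilde y)^2\bigr)\le(40+120/c_0)s^2\mathcal E .
\]

(b) Consider a ball of radius $t$ centered on the path $e$. Every path it meets is incident to a hub within $\lfloor t/s\rfloor$ steps, in the $3$-regular graph, of an end of $e$. There are at most $6\cdot2^{t/s}$ such hubs. So the ball has at most $90s2^{t/s}$ vertices.

(c) Let $A_0$ consist of the vertices within distance $s/8$ of a hub, and $A_1$ of those at distance at least $s/4$ from all hubs. Their distance is at least $s/8$. Also $|A_0|\ge ms/4$ and $|A_1|\ge3ms/2$, so both have at least $n/30$ vertices. Remove vertices from the larger set to make the sizes equal.
\end{proof}

Let $W=(I-\mathcal L/6)^{t_0}$ with $t_0=\lceil96C_0\rceil$. This matrix is symmetric and doubly stochastic. Since $s^2\le8/(1-\beta)$ and $\beta\ge1/2$,
\[
\|W-\bar P\|_2\le e^{-t_0/(6C_0s^2)}\le e^{-2(1-\beta)}\le\beta .
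\]
One round on the graph of $W$ can be simulated by $t_0$ rounds on $\mathcal G$. \emph{It therefore suffices to prove the lower bound for algorithms that communicate on $\mathcal G$.} We may assume that $x^{(0)}=0$, and that every node makes a query and forwards all it knows in every round. We write $A_j$ for $A_{j\bmod2}$.

\paragraph{The hard instance.}
Let $\alpha=|A_0|/n$, $w=L/20$ and $\nu=5\mu/4$. Define $q=e^{-\vartheta}\in(0,1)$, $a>0$, $\tau_j$ and $J$ by
\[
\nu q=\alpha w(1-q)^2,\qquad \alpha wa^2(1-q)=\Delta,\qquad \tau_j=aq^{j-1}(1-q),\qquad J=\Bigl\lfloor\frac{\log(\Delta/(20\epsilon))}{2\vartheta}\Bigr\rfloor .
\]
The first equation reads $4\sinh^2(\vartheta/2)=25/(\alpha\kappa)$. Since $1/C_0\le\alpha\le1$ and $\kappa\ge2$, we get $\vartheta\asymp1-q\asymp\kappa^{-1/2}$ and $q\asymp1$. If the constant $c$ in Theorem~\ref{thm:lower} is small enough, then
\begin{equation}\label{eq:J}
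J\ge2,\qquad J\asymp\sqrt\kappa\,\ell,\qquad 20\epsilon\le\Delta q^{2J}\le20\epsilon q^{-2}.
\end{equation}

Let $D\ge J$ be an integer, let $\delta\in(0,1/2]$, and let $v_1,\dots,v_D\in\mathbb R^d$ be orthonormal. Put $\omega(x)=\sqrt{1+\|x\|^2}$, $z_0(x)=a$, and $z_j(x)=\langle v_j,x\rangle$. For $1\le j\le D$ define
\[
\psi_j(u)=\int_0^u\min\{t_+,\tau_j\}\,dt,\qquad u_j(x)=z_{j-1}(x)-z_j(x)-\delta\omega(x),\qquad \phi_j(x)=w\,\psi_j(u_j(x)).
\]
Let $\phi_{ij}=\phi_j$ if $j\le D$ and $i\in A_j$, and $\phi_{ij}=0$ otherwise. The objectives are
\[
f_i(x)=\frac\nu2\|x\|^2+\sum_j\phi_{ij}(x),\qquad\text{so that}\qquad f(x)=\frac\nu2\|x\|^2+\alpha\sum_{j=1}^D\phi_j(x).
\]
The term $\delta\omega(x)$ will let us handle queries of unbounded norm. The \emph{progress} of a point is
\[
\pi(x)=\max\bigl\{1\le j\le D:\ |z_j(x)|>\tfrac\delta2\omega(x)\bigr\},\qquad\max\emptyset=0 .
\]
Let $p_j=\min\{1,4w^2\tau_j^2/\sigma^2\}$ for $j\ge1$, with $p_j=1$ if $\sigma=0$. For $\xi$ uniform on $[0,1]$ and $\pi=\pi(x)$, the oracle is
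\begin{equation}\label{eq:oracle}
g_i(x,\xi)=\nu x+\sum_{j\le\pi}\nabla\phi_{ij}(x)+\frac{\mathbb I\{\xi\le p_{\pi+1}\}}{p_{\pi+1}}\nabla\phi_{i,\pi+1}(x).
\end{equation}

\begin{lemma}[\sc Hard instance]\label{lem:instance}
There are $D$ and $\delta$, independent of $d$ and of $(v_j)$, such that Assumptions~\ref{ass:f}, \ref{ass:g} and \ref{ass:init} hold, and $f(x)-f^\star\ge4\epsilon$ whenever $\pi(x)<J$.
\end{lemma}

\begin{proof}
We first choose $D$ large and then $\delta$ small in terms of $D$.

The gradient of $f_i$ is Lipschitz, and almost everywhere
\[
\nabla^2f_i=\nu I+w\sum_{j\le D:\,i\in A_j}\bigl[\psi_j''(u_j)\nabla u_j\nabla u_j^\top-\delta\psi_j'(u_j)\nabla^2\omega\bigr].
\]
Here $0\le\psi_j''\le1$, $0\le\psi_j'\le\tau_j$, $\sum_j\tau_j\le a$ and $0\preceq\nabla^2\omega\preceq I$. Also $\sum_j\langle\nabla u_j,y\rangle^2\le(2+\delta\sqrt D)^2\|y\|^2$ for all $y$. So the eigenvalues lie in $[\nu-\delta wa,\ \nu+w(2+\delta\sqrt D)^2]$. Since $\nu>\mu$ and $\nu+4w<L$, Assumption~\ref{ass:f} holds for small $\delta$.

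If $j\ge\pi(x)+2$, then $u_j(x)\le0$ and $\nabla\phi_j(x)=0$. Hence \eqref{eq:oracle} is unbiased. Since $\|\nabla\phi_j\|\le2w\tau_j$, its variance is at most $\max_j4w^2\tau_j^2(1-p_j)/p_j\le\sigma^2$.

We have $f_i\ge0$ and $f(0)=\alpha w\psi_1(a-\delta)\le\alpha w\tau_1a=\Delta$. So $f(0)-f^\star\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le2Lf^\star\le2L\Delta\le\zeta^2$.

Finally let $x^\circ=\sum_{j\le D}aq^jv_j$. For $\delta=0$ we have $u_j(x^\circ)=\tau_j$, and the equation for $q$ gives $\nabla f(x^\circ)=-\alpha w\tau_{D+1}v_D$. By continuity in $\delta$, the distance $\|x^\star-x^\circ\|\le\|\nabla f(x^\circ)\|/\mu$ can be made arbitrarily small. Let $\mathcal P$ be the projection onto the span of $v_J,\dots,v_D$. If $\pi(x)<J$, then $\|\mathcal Px\|\le\delta\sqrt D\,(1+\|x^\circ\|+\|x-x^\circ\|)$. Hence
\[
(1+\delta\sqrt D)\|x-x^\circ\|\ge\|\mathcal Px^\circ\|-\delta\sqrt D\,(1+\|x^\circ\|).
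\]
As $D\to\infty$,
\[
\|\mathcal Px^\circ\|^2\to\frac{a^2q^{2J}}{1-q^2}=\frac{\Delta q^{2J}}{\nu q(1+q)}>\frac{\Delta q^{2J}}{2\nu}.
\]
So for large $D$ and then small $\delta$, every $x$ with $\pi(x)<J$ has $\|x-x^\star\|^2\ge\Delta q^{2J}/(2\nu)$. Strong convexity and \eqref{eq:J} give $f(x)-f^\star\ge\Delta q^{2J}/5\ge4\epsilon$.
\end{proof}

\paragraph{Levels.}
Let $\xi_{i,t}$ be the sample used by node $i$ in round $t$. We define levels $\lambda_i(t)$, starting from $\lambda_i(0)=0$. Say that node $i$ \emph{discovers $j$ in round $t$} if
\[
\lambda_i(t-1)=j-1,\qquad i\in A_j,\qquad \xi_{i,t}\le p_j .
\]
Put $\lambda_i'(t)=\lambda_i(t-1)+1$ if $i$ makes a discovery in round $t$, and $\lambda_i'(t)=\lambda_i(t-1)$ otherwise. Let $\lambda_i(t)$ be the maximum of $\lambda_{i'}'(t)$ over $i'=i$ and the neighbors $i'$ of $i$. The levels depend on the samples, but not on the algorithm or on $(v_j)$.

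\begin{lemma}[\sc Information lemma]\label{lem:info}
Fix a $T$-round algorithm. Let $d\ge D+16D(nT+n+1)/\delta^2$, and let $(v_j)$ be a uniformly random orthonormal system. Let $\hat x$ be any point computed from the final information of all nodes. With probability at least $3/4$, we have $\pi(\hat x_i)\le\lambda_i(T)$ for all $i$, and $\pi(\hat x)\le\max_i\lambda_i(T)$.
\end{lemma}

\begin{proof}
Condition on the seed and on all $\xi_{i,t}$. This fixes the levels. Define $\pi_\lambda$ like $\pi$, but with the maximum restricted to $j\le\lambda$. Consider an auxiliary run in which the query of node $i$ in round $t$ is answered by \eqref{eq:oracle} with $\pi_\lambda(x)$ in place of $\pi(x)$, where $\lambda=\lambda_i(t-1)$.

This answer depends only on the query and on $(v_j)_{j\le\lambda}$, unless $i$ discovers $\lambda+1$ in round $t$. In that case it may also depend on $v_{\lambda+1}$. By induction, everything node $i$ knows after round $t$ of the auxiliary run is a function of $(v_j)_{j\le\lambda_i(t)}$.

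Let $x$ be one of the $nT+n+1$ queries and outputs of the auxiliary run. Let $\lambda$ be the level of the node when it computes $x$, or $\max_i\lambda_i(T)$ in the case of $\hat x$. Given $v_1,\dots,v_\lambda$, the point $x$ is fixed, and each $v_j$ with $\lambda<j\le D$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. So the conditional mean of $\langle v_j,x\rangle^2$ is at most $\|x\|^2/(d-D)$. By Markov's inequality,
\[
\Pr\bigl(|\langle v_j,x\rangle|>\tfrac\delta2\omega(x)\bigr)\le\frac4{\delta^2(d-D)}.
\]
With probability at least $3/4$, none of these events occurs. Then $\pi(x)=\pi_\lambda(x)\le\lambda$ for all these points. By induction on the rounds, the true run then coincides with the auxiliary one.
\end{proof}

\begin{lemma}[\sc Propagation lemma]\label{lem:prop}
Fix a node $i$. If $\lambda_i(T)\ge J$, then $T\ge(J-1)s/C_0$. Moreover, for $1\le k\le J$,
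\[
\Pr\bigl(\lambda_i(T)\ge J\bigr)\le e^{2T/s}\prod_{j=J-k+1}^J\bigl(C_0s^2p_j\bigr).
\]
\end{lemma}

\begin{proof}
Induction on $t$ shows the following. If a node has level at least $j\ge1$ after round $t$, then $j$ was discovered in some round $t'\le t$ by a node within distance $t-t'+1$ of it.

Suppose that $\lambda_i(T)\ge J$, and put $(i_{J+1},t_{J+1})=(i,T+1)$. Applying this observation repeatedly, we find nodes $i_j$ and rounds $1\le t_1<\dots<t_J\le T$ with
\[
i_j\in A_j,\qquad \xi_{i_j,t_j}\le p_j,\qquad \dist(i_j,i_{j+1})\le t_{j+1}-t_j\qquad(1\le j\le J).
\]
By Lemma~\ref{lem:graph}(c), $t_{j+1}-t_j\ge s/C_0$ for $j<J$. This proves the first claim.

For the second, take a union bound over the last $k$ pairs $(i_j,t_j)$. For fixed pairs the samples are independent, so the probability is $\prod_jp_j$. Choose the pairs backwards from $(i,T+1)$. If $t_{j+1}-t_j=t$, Lemma~\ref{lem:graph}(b) leaves at most $C_0s2^{t/s}$ choices for $i_j$. The $k$ gaps sum to at most $T$, so $1\le e^{2T/s}\prod_je^{-2(t_{j+1}-t_j)/s}$. The number of choices is therefore at most
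\[
e^{2T/s}\Bigl(\sum_{t\ge1}C_0s\,2^{t/s}e^{-2t/s}\Bigr)^k\le e^{2T/s}\Bigl(C_0s\sum_{t\ge1}e^{-t/s}\Bigr)^k\le e^{2T/s}(C_0s^2)^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a $T$-round algorithm on $\mathcal G$ that returns an $\epsilon$-solution on every admissible instance. We may assume $T\le\mathcal T(\epsilon)$, so the dimension in Lemma~\ref{lem:info} can be fixed in advance. We bound $T$ from below by each term of \eqref{eq:rate} in turn.

\emph{The deterministic term.} Average \eqref{eq:solution} over the random system $(v_j)$. By Lemma~\ref{lem:instance}, some node $i$ has $\Pr(\pi(\hat x_i)<J)\le1/4$. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:half}
\Pr\bigl(\lambda_i(T)\ge J\bigr)\ge\tfrac12 .
\end{equation}
Lemma~\ref{lem:prop} and \eqref{eq:J} give
\begin{equation}\label{eq:det}
T\gtrsim s\sqrt\kappa\,\ell,\qquad\text{and in particular}\qquad T\gtrsim s .
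\end{equation}

\emph{The term containing $h$.} Suppose $h>0$, so that $e^h\le\sigma^2/(s^2\sqrt{L\mu}\,\epsilon)$. By \eqref{eq:J},
\[
w^2\tau_j^2=\frac w\alpha(1-q)\Delta q^{2j-2}\lesssim\sqrt{L\mu}\,\epsilon\,e^{2\vartheta(J-j)}.
\]
Hence $C_0s^2p_j\le C_1e^{-h+2\vartheta(J-j)}$ for an absolute constant $C_1\ge2$. If $h\le4\log C_1$, then $s\sqrt\kappa\,h\min\{h,\ell\}\lesssim T$ by \eqref{eq:det}. Otherwise take
\[
k=\min\bigl\{J,\lceil h/(8\vartheta)\rceil\bigr\}\gtrsim\sqrt\kappa\min\{h,\ell\}.
\]
Each of the $k$ factors in Lemma~\ref{lem:prop} is then at most $e^{h/4-h+h/4}=e^{-h/2}$. With \eqref{eq:half}, this gives
\begin{equation}\label{eq:new}
\frac{2T}s+\log2\ge\frac{kh}2 .
\end{equation}
Since $T\gtrsim s$, we obtain $T\gtrsim s\sqrt\kappa\,h\min\{h,\ell\}$.

\emph{The statistical term.} This is the classical two-point argument. Let $\sigma>0$ and $y=4\sqrt{\epsilon/\mu}$, and let $e_1$ be the first basis vector of $\mathbb R^d$. Consider the two instances in which all nodes hold $\frac\mu2\|x-ye_1\|^2$, or all hold $\frac\mu2\|x+ye_1\|^2$. The oracle adds $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient. Both instances are admissible, since $8\epsilon\le\Delta$. Each query contributes $32\mu\epsilon/\sigma^2$ to the Kullback--Leibler divergence between the two laws of the full transcript. If $T\le\sigma^2/(64\mu n\epsilon)$, Pinsker's inequality bounds their total variation distance by $1/2$. For a uniformly random choice of the instance, any output then satisfies $\langle\hat x_i,x^\star\rangle\le0$ with probability at least $1/4$. In that event its error is at least $8\epsilon$. So the expected error is at least $2\epsilon$, a contradiction.

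\emph{The heterogeneity term.} Let $m_\zeta=e^{h_\zeta}=\min\{n/s,\zeta^2/(L\Delta)\}$. By \eqref{eq:det} we may assume $m_\zeta\ge3$. Partition $\mathcal G$ as in Lemma~\ref{lem:gossip}(a), which gives more than $n/(3s)$ clusters. Let $\mathcal S$ be the union of $\lceil n/(sm_\zeta)\rceil\le2n/(sm_\zeta)$ of them, so that $|\mathcal S|\ge n/m_\zeta$. Consider the two instances with exact gradients and
\[
f_i(x)=\frac\mu2\|x\mp y_i\|^2,\qquad y_i=\mathbb I\{i\in\mathcal S\}\,\frac n{|\mathcal S|}\sqrt{\frac{2\Delta}\mu}\;e_1 ,
\]
with the same sign at all nodes. Their minimizers are $\pm\sqrt{2\Delta/\mu}\,e_1$ and their initial gap is $\Delta$. Also $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le2\mu\Delta m_\zeta\le\zeta^2$. A node at distance more than $T$ from $\mathcal S$ has the same output law in both instances, so its error averaged over the two is at least $\Delta$. Since $\epsilon<\Delta/2$, at least half of the nodes are within distance $T$ of $\mathcal S$. Each cluster lies in a ball of radius $3s$, so Lemma~\ref{lem:graph}(b) gives
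\[
\frac n2\le\frac{2n}{sm_\zeta}\,C_0s\,2^{T/s+3}.
\]
Thus $h_\zeta\le T/s+\log(32C_0)$, and \eqref{eq:det} yields $T\gtrsim s\,h_\zeta$.

The four bounds together give $T\gtrsim\mathcal T(\epsilon)$. With Theorem~\ref{thm:upper}, this proves $T_\star(\epsilon)=\Theta(\mathcal T(\epsilon))$.

\emph{A single output computed from all nodes.} The statistical bound is unchanged, since it used the full transcript. In place of \eqref{eq:half} we get $\Pr(\max_i\lambda_i(T)\ge J)\ge1/2$. So some node has $\Pr(\lambda_i(T)\ge J)\ge1/(2n)$. Then \eqref{eq:det} still holds, and \eqref{eq:new} holds with $\log(2n)$ in place of $\log2$. Hence
\[
\sqrt\kappa\,\bigl(\ell+h\min\{h,\ell\}\bigr)\lesssim\frac Ts+\log n .
\]
Under the stated condition with $c$ small enough, $\log n$ is absorbed by the left side. The same condition gives $s\,h_\zeta\le s\log n\lesssim T$.
\end{proof}

\end{document}
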